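\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\hV}{\hat{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\title{A Short Proof of Asymptotic Normality of Contrast Estimators\\
for Elliptic and Hypo-elliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iguchi, Beskos and Graham introduced a contrast estimator for elliptic and
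hypo-elliptic diffusions and stated a joint Central Limit Theorem (CLT) for it
under the step-size condition $\Delta_n=o(n^{-1/3})$. We give a short,
self-contained proof of this CLT and of consistency. The contrast is expanded
once, over the whole parameter set, as a Gaussian Kullback--Leibler divergence
plus a linear term. One lower bound on the divergence then gives all three
convergence rates together. We need no staged consistency argument, no Hessian
of the contrast and no high order It\^o--Taylor expansion. The original statement
needs amending: one coefficient of the hypo-elliptic contrast must be $1/12$
instead of $1/6$, and two conditions implicit in its proof must be assumed.
We show by counterexamples that the statement fails without these amendments.
\end{abstract}

\noindent\textit{Keywords:} CLT; contrast estimator; hypo-elliptic diffusion;
Kullback--Leibler divergence; mixed rates.

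\section{Introduction}

This paper concerns the asymptotic theory of contrast estimators for diffusions
sampled at high frequency over a long horizon. When the noise is degenerate,
three groups of parameters are estimated at three different rates, and much of the
length of existing proofs goes into separating these rates. We show that the
separation can be avoided. This gives a short proof of the main result of
\citet[Theorems 4.1 and 4.2]{ibg}, henceforth IBG. All our references to IBG are
to the arXiv text.

Let $B=(B_1,\ldots,B_{d_R})$ be a Brownian motion with respect to a filtration
$\{\mathcal F_t\}$. The model is the Stochastic Differential Equation (SDE) in
$\R^d$, $d=d_R+d_S$,
\begin{equation}\label{eq:model}
dX_t=\begin{bmatrix}dX_{R,t}\\ dX_{S,t}\end{bmatrix}
=\begin{bmatrix}b(X_t,\beta)\\ g(X_t,\gamma)\end{bmatrix}dt
+\sum_{1\le k\le d_R}\begin{bmatrix}V_{R,k}(X_t,\sigma)\\ 0\end{bmatrix}dB_{k,t},
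\qquad X_0=x_0,
\end{equation}
with parameter
$\theta=(\beta,\gamma,\sigma)\in\Theta=\Theta_\beta\times\Theta_\gamma\times\Theta_\sigma$.
The drifts $b,g$ are called $V_{R,0},V_{S,0}$ in IBG. The elliptic case is $d_S=0$.
It is covered throughout by deleting $g$, $\gamma$ and all blocks indexed by $S$.
The full state is observed at times $t_i=t_0+i\Delta$, $0\le i\le n$, where
$t_0\ge0$ is fixed, $\Delta=\Delta_n\le1$, and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \Delta\to0,\qquad n\Delta\to\infty .
\end{equation}

We first recall what is known in this regime. For elliptic SDEs, \citet{kessler}
and \citet{uy} obtained CLTs when $n\Delta^p\to0$, for any integer $p\ge2$.
For hypo-elliptic SDEs, \citet{ds}, \citet{mel} and \citet{gy20,gy21} worked under
$n\Delta^2\to0$. IBG reached $n\Delta^3\to0$ by adding a covariance correction to
the local Gaussian contrast, and \citet{ib} carried such corrections to arbitrary
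$p$. Recently, \citet{uyy} proved convergence of moments for adaptive estimators
under $n\Delta^p\to0$, assuming a polynomial rate in the ergodic theorem.
\citet{nguyen} treated exact and approximate maximum likelihood in the elliptic
case, with explicit bias terms.

To our knowledge, the existing proofs for degenerate diffusions handle the
parameter groups in turn; see \citet{yoshida} for a general account of such
stepwise arguments. The proof in IBG uses thirteen lemmas. It establishes the
consistency of $\hat\gamma_n$, a preliminary rate for $\hat\gamma_n$, the
consistency of $\hat\sigma_n$, and then that of $\hat\beta_n$. It then finds the
limits of the score and of six Hessian blocks, both for the Gaussian part of the
contrast and for the correction.

The contributions of this paper are the following.
\begin{description}
\item[(a)] We measure the estimation error in a single $\Delta$-dependent norm.
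We show that the averaged Kullback--Leibler divergence between the local Gaussian
transitions dominates the square of this norm on all of $\Theta$. Consistency, the
three rates and the CLT then follow from one expansion of the contrast.
\item[(b)] We obtain uniformity in $\theta$ from smoothness in $x$, by Fourier
inversion. Derivatives in $\theta$ are then needed only near the true value.
\item[(c)] We derive the covariance correction from one application of It\^o's
formula and the It\^o isometry. This reveals an incorrect coefficient in IBG, and
we compute the bias that it causes.
\end{description}

The general tools are classical. Deriving a rate from a quadratic lower bound, and
a limit law by comparison with the minimiser of a quadratic, is standard in
M-estimation; see \citet{pollard}, \citet[Theorems 5.23 and 5.52]{vdv} and, for
mixed rates, \citet{radchenko}. The device in (b) is a variant of viewing an
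empirical measure as an element of a negative Sobolev space \citep{gine,fm}. The
block inversion of the covariance appears in \citet{gy20}. The cancellation of the
order-$\Delta$ bias by the correction term is the idea of IBG.

Section~\ref{sec:moments} gives the moment expansion, Section~\ref{sec:main} states
the results and Section~\ref{sec:concl} concludes. All proofs are in the
Supplementary Material that follows.

\medskip
\noindent\textbf{Notation.}
Let $V_0=[b^\top,g^\top]^\top$ and $V_k=[V_{R,k}^\top,0]^\top$. Sums over $j,k$ run
from $1$ to $d_R$. We set $a=\sum_kV_{R,k}V_{R,k}^\top$, and $J$ is the
$d_S\times d_R$ Jacobian of $g$ in $x_R$. The operators
\[
\hV_0f=V_0^\top\partial_xf+\tfrac12\sum_kV_k^\top(\partial_x^2f)V_k,
\qquad \hV_kf=V_k^\top\partial_xf
\]
act entrywise. For vectors or matrices, $\langle M,N\rangle=\tr(M^\top N)$ and
$|M|^2=\langle M,M\rangle$. The true parameter is $\theta^\dagger$, and
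$f^\dagger=f(\cdot,\theta^\dagger)$. Probabilities refer to $\theta^\dagger$, and
$\E_{i-1}$ is expectation given $\mathcal F_{t_{i-1}}$. In an expression indexed by
$i$, functions of $x$ are evaluated at $X_{t_{i-1}}$ unless another argument is
shown. We use two order symbols.
\begin{itemize}
\item For random variables, $Y=O_L(\kappa)$ means $\|Y\|_{L^p}\le C_p\kappa$ for
every $p<\infty$, uniformly in $n$ and in all time indices.
\item For smooth functions of $x$ indexed by
$(\theta,\Delta)\in\Theta\times(0,1]$, $f=\cO(\kappa)$ means that for every
multi-index $\alpha$, including $\alpha=0$, there are $C,q$ such that
$|\partial_x^\alpha f(x)|\le C\kappa(1+|x|)^q$ for all $x,\theta,\Delta$.
Here $\kappa\ge0$ may depend on $(\theta,\Delta)$.
\end{itemize}
Both symbols respect sums and products. The first is preserved by conditional
expectation and the second by differentiation in $x$.

\section{Small time moment expansion}\label{sec:moments}

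\subsection{Basic assumptions for diffusion class}
\begin{itemize}
\item[(A1)] $\Theta$ is compact. For $0\le k\le d_R$, $V_k=\cO(1)$, and $V_k$ and
its $x$-derivatives are continuous in $\theta$.
\item[(A2)] $X$ solves \eqref{eq:model} at $\theta^\dagger$, and
$\sup_{t\ge0}\E|X_t|^p<\infty$ for every $p\ge1$.
\end{itemize}

\subsection{Moment expansion for the residuals}
The local Gaussian mean and the normalised residuals are
\[
\mu(\Delta,x;\theta)=
\begin{bmatrix}x_R+\Delta b\\ x_S+\Delta g+\frac{\Delta^2}{2}\hV_0g\end{bmatrix},
\qquad
m_i(\theta)=\begin{bmatrix}\Delta^{-1/2}&0\\0&\Delta^{-3/2}\end{bmatrix}
\bigl(X_{t_i}-\mu(\Delta,X_{t_{i-1}};\theta)\bigr).
\]
We write $\xi_i=m_i(\theta^\dagger)$. For $r\in[0,1]$, define the following
functions of $(x,\theta)$:
\[
A_k(r)=\begin{bmatrix}V_{R,k}\\ r\,\hV_kg\end{bmatrix}\quad(1\le k\le d_R),
\qquad
F_k(r)=\begin{bmatrix}r\,\hV_kb\\ \frac{r^2}{2}\hV_k\hV_0g\end{bmatrix}
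\quad(0\le k\le d_R),
\]
\begin{align}
\Sigma&=\sum_k\int_0^1A_kA_k^\top\,dr
=\begin{bmatrix}a&\frac12aJ^\top\\[2pt] \frac12Ja&\frac13JaJ^\top\end{bmatrix},
\label{eq:Sigma}\\
G&=\frac12\sum_k\int_0^1
\bigl\{(1-r)\hV_0(A_kA_k^\top)+A_kF_k^\top+F_kA_k^\top\bigr\}\,dr .
\label{eq:G}
\end{align}
The matrix $\Sigma$ is $\Sigma_1$ in IBG. The next lemma is proved in
Section~\ref{sec:pf-moments}.

\begin{lemma}\label{lem:moments}
Under (A1)--(A2), $\xi_i=\xi_i^0+O_L(\Delta^{1/2})$, where $\xi_i^0$ has law
$\mathscr N(0,\Sigma^\dagger)$ given $\mathcal F_{t_{i-1}}$. Moreover,
\begin{equation}\label{eq:moments}
\E_{i-1}\xi_i=O_L(\Delta^{3/2}),\qquad
\E_{i-1}[\xi_i\xi_i^\top]=\Sigma^\dagger+2\Delta G^\dagger+O_L(\Delta^2).
\end{equation}
\end{lemma}

\begin{rem}\label{rem:coefficient}
The proofs do not need the entries of $G$, but we list them for comparison with
IBG. Put $W_k=\hV_kg$ and $\sym M=(M+M^\top)/2$. The product rule
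$\hV_0(f_1f_2)=f_1\hV_0f_2+f_2\hV_0f_1+\sum_j\hV_jf_1\hV_jf_2$ turns \eqref{eq:G} into
\begin{align*}
G_{RR}&=\tfrac12\sym\sum_k(\hV_kb+\hV_0V_{R,k})V_{R,k}^\top
+\tfrac14\sum_{j,k}\hV_jV_{R,k}(\hV_jV_{R,k})^\top,\\
2G_{RS}&=\sum_k\Bigl\{\bigl(\tfrac13\hV_kb+\tfrac16\hV_0V_{R,k}\bigr)W_k^\top
+\tfrac16V_{R,k}(\hV_0W_k+\hV_k\hV_0g)^\top\Bigr\}
+\tfrac16\sum_{j,k}\hV_jV_{R,k}(\hV_jW_k)^\top,\\
G_{SS}&=\sym\sum_kW_k\bigl(\tfrac1{12}\hV_0W_k+\tfrac18\hV_k\hV_0g\bigr)^\top
+\tfrac1{24}\sum_{j,k}\hV_jW_k(\hV_jW_k)^\top .
\end{align*}
These are the coefficients of the term $\Phi_2$ in IBG, except that IBG print
$\frac16$ in place of $\frac1{12}$. Their value comes from taking the covariance of
the iterated integrals $I_{(k,0)}=\int_0^\Delta(\Delta-s)\,dB_{k,s}$ and
$I_{(0,k,0)}=\int_0^\Delta s(\Delta-s)\,dB_{k,s}$ to be $\Delta^4/6$. It equals
$\int_0^\Delta s(\Delta-s)^2ds=\Delta^4/12$.

The matrix that IBG intend is the one satisfying \eqref{eq:moments}; see their
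Remark~4.1. The two versions agree when $\hV_0W_k=0$ for all $k$. This covers
elliptic SDEs, and the damping Hamiltonian, Jansen--Rit and FitzHugh--Nagumo models
in IBG. Proposition~\ref{prop:other} treats the printed version in general.
\end{rem}

\section{Analytic results for statistical inference}\label{sec:main}

\subsection{Contrast estimator}
Let $\Lambda=\Sigma^{-1}$ and $\Gamma=\Lambda G\Lambda$. In matrix form, the
contrast of IBG is
\begin{equation}\label{eq:contrast}
\ell_n(\theta)=\sum_{i=1}^n\Bigl\{m_i^\top\Lambda m_i+\log\det\Sigma
-2\Delta\,\langle\Gamma,\,m_im_i^\top-\Sigma\rangle\Bigr\},
\end{equation}
with every term evaluated at $\theta$. The inner product is their $\Phi_2$, since
their second order Hermite polynomials are the entries of
$\Lambda(m_im_i^\top-\Sigma)\Lambda$. The estimator
$\hat\theta_n=(\hat\beta_n,\hat\gamma_n,\hat\sigma_n)$ is any measurable minimiser
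of $\ell_n$ over $\Theta$.

\subsection{Conditions for high-frequency regime}
\begin{itemize}
\item[(A3)] $\Theta$ contains a ball centred at $\theta^\dagger$. On this ball each
$V_k$ is twice differentiable in $\theta$, and its first and second
$\theta$-derivatives are $\cO(1)$.
\item[(A4)] $\Sigma$ is invertible, and $|\Lambda(x,\theta)|\le C(1+|x|)^q$ on
$\R^d\times\Theta$ for some $C,q$.
\item[(A5)] There is a probability measure $\nu$, with finite moments of all
orders, such that $T^{-1}\int_0^Tf(X_t)\,dt\to\nu(f):=\int f\,d\nu$ in probability
as $T\to\infty$, for every bounded continuous $f$.
\item[(A6)] If $(b,g,a)(\cdot,\theta)=(b,g,a)(\cdot,\theta^\dagger)$ holds
$\nu$-a.e., then $\theta=\theta^\dagger$. The matrix
$I=\diag(I^\beta,I^\gamma,I^\sigma)$ is invertible, where, with all integrands
evaluated at $\theta^\dagger$,
\[
I^\beta_{ll'}=\nu\bigl(\partial_{\beta_l}b^\top a^{-1}\partial_{\beta_{l'}}b\bigr),
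\quad
I^\gamma_{ll'}=4\,\nu\bigl(\partial_{\gamma_l}g^\top(\Sigma_{SS})^{-1}
\partial_{\gamma_{l'}}g\bigr),
\quad
I^\sigma_{ll'}=\tfrac12\,\nu\bigl(\tr(\partial_{\sigma_l}\Sigma\,\Lambda\,
\partial_{\sigma_{l'}}\Sigma\,\Lambda)\bigr).
\]
\end{itemize}

\begin{rem}\label{rem:conditions}
IBG assume their conditions (H1)--(H9), whose bounds are used uniformly in
$\theta$, and their statement presupposes that $I$ is invertible. These assumptions
give (A1)--(A6), apart from two points that are implicit in their proof.
\begin{itemize}
\item[(i)] Their (H3)--(H4) make $\Sigma$ invertible but do not bound $\Lambda$.
Their proof applies Lemmas C.3 and C.5, which require polynomial growth uniformly
in $\theta$, to the entries of $\Lambda$. This is the bound in (A4).
\item[(ii)] Their (H9) identifies $\sigma$ through the $V_{R,k}$. The law of $X$
depends on the $V_{R,k}$ only through $a$, so identifiability must be stated
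through $a$, as in (A6).
\end{itemize}
Section~\ref{sec:examples} shows that consistency can fail if either point is
dropped. In other respects our conditions are weaker than theirs. We do not need
bounded coefficients, their Lipschitz condition (H6), a third $\theta$-derivative,
or any $\theta$-derivative away from $\theta^\dagger$.
\end{rem}

\subsection{Asymptotic properties of the contrast estimator}

\begin{theorem}[Consistency]\label{thm:cons}
Under (A1)--(A6) and \eqref{eq:regime}, $\hat\theta_n\to\theta^\dagger$ in
probability. More precisely,
\[
\Delta^{1/2}|\hat\beta_n-\beta^\dagger|+\Delta^{-1/2}|\hat\gamma_n-\gamma^\dagger|
+|\hat\sigma_n-\sigma^\dagger|=\OP\bigl(n^{-1/2}+\Delta^{3/2}\bigr).
\]
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Assume (A1)--(A6), \eqref{eq:regime} and $\Delta=o(n^{-1/3})$. The following limits
hold in law.
\begin{itemize}
\item[(a)] In the elliptic case, where $\Sigma=a$,
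\[
\bigl(\sqrt{n\Delta}\,(\hat\beta_n-\beta^\dagger),\
\sqrt n\,(\hat\sigma_n-\sigma^\dagger)\bigr)
\longrightarrow\mathscr N\bigl(0,\diag(I^\beta,I^\sigma)^{-1}\bigr).
\]
\item[(b)] In the hypo-elliptic case,
\[
\bigl(\sqrt{n\Delta}\,(\hat\beta_n-\beta^\dagger),\
\sqrt{n/\Delta}\,(\hat\gamma_n-\gamma^\dagger),\
\sqrt n\,(\hat\sigma_n-\sigma^\dagger)\bigr)
\longrightarrow\mathscr N(0,I^{-1}).
\]
\end{itemize}
\end{theorem}

\noindent Both theorems are proved in Section~\ref{sec:pf-main}.

\subsection{Contrast estimator with other correction terms}
The same proof covers the contrast printed in IBG, and also the local Gaussian
contrast, which has no correction.

\begin{prop}\label{prop:other}
Assume (A1)--(A6) and \eqref{eq:regime}. In \eqref{eq:contrast}, replace $G$ by a
symmetric $\widetilde G$ with $\widetilde G=\cO(1)$ and
$\widetilde G-\widetilde G^\dagger=\cO(|\theta-\theta^\dagger|)$. Then:
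\begin{itemize}
\item[(i)] the estimator is consistent;
\item[(ii)] if $\widetilde G^\dagger=G^\dagger$, Theorems~\ref{thm:cons}
and~\ref{thm:clt} hold unchanged;
\item[(iii)] if $\sqrt n\,\Delta\to\lambda\in[0,\infty)$, the scaled error in
Theorem~\ref{thm:clt} converges in law to $\mathscr N(\lambda I^{-1}\zeta,I^{-1})$,
where $\zeta_\beta=0$, $\zeta_\gamma=0$ and
$\zeta_{\sigma_l}=\nu\bigl(\langle\Lambda\,\partial_{\sigma_l}\Sigma\,\Lambda,\,
G-\widetilde G\rangle^\dagger\bigr)$.
\end{itemize}
\end{prop}

\noindent The proof is in Section~\ref{sec:pf-other}. Section~\ref{sec:ex1} gives a
model satisfying both (H1)--(H9) and (A1)--(A6) in which the printed coefficient
$\frac16$ leads to $\zeta\ne0$. With that coefficient, the centred CLT therefore
fails at $\Delta=n^{-1/2}$.

\section{Conclusions}\label{sec:concl}
The three convergence rates become the single rate $n^{-1/2}$ once the error is
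measured by its effect on the mean and covariance of a normalised increment. In
that norm the usual argument for an M-estimator applies on the whole parameter
set. The restriction $n\Delta^3\to0$ serves only to make terms of order
$\Delta^{3/2}$ negligible against $n^{-1/2}$. We have not revisited the sampling
schemes or the low-frequency results of IBG, and our proof does not use them.

\appendix
\section*{Supplementary Material}
Section~\ref{sec:notation} sets up the parametrisation. Section~\ref{sec:pf-main}
deduces the two theorems from Lemma~\ref{lem:moments} and two further lemmas, and
Section~\ref{sec:technical} proves the three lemmas. Sections~\ref{sec:pf-other}
and~\ref{sec:examples} concern the amendments and are not needed for the theorems.

\section{Notation}\label{sec:notation}
Write $v=\theta-\theta^\dagger=(v_\beta,v_\gamma,v_\sigma)$ and
\[
w=(\Delta^{1/2}v_\beta,\ \Delta^{-1/2}v_\gamma,\ v_\sigma),\qquad
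\varepsilon=|v|+\Delta^{1/2},\qquad \rho_n=n^{-1/2}+\Delta^{3/2}.
\]
Then $\varepsilon$ is bounded, and
\begin{equation}\label{eq:vw}
\Delta^{1/2}|v|\le|w|,\qquad |(v_\gamma,v_\sigma)|\le|w|,\qquad
\Delta\varepsilon\le\Delta^{1/2}|w|+\Delta^{3/2}.
\end{equation}
Moving from $\theta^\dagger$ to $\theta$ shifts the residual to
$m_i(\theta)=\xi_i-\delta$ and changes the covariance by $D$, where
\begin{equation}\label{eq:delta}
\delta=\begin{bmatrix}\Delta^{1/2}(b-b^\dagger)\\[2pt]
\Delta^{-1/2}(g-g^\dagger)+\frac12\Delta^{1/2}\{\hV_0g-(\hV_0g)^\dagger\}
\end{bmatrix},
\qquad D=\Sigma-\Sigma^\dagger .
\end{equation}
Their leading parts, which are linear in $w$, are
\[
\delta_w=\begin{bmatrix}(\partial_\beta b)^\dagger w_\beta\\[2pt]
(\partial_\gamma g)^\dagger w_\gamma+\frac12(J\partial_\beta b)^\dagger w_\beta
\end{bmatrix},
\qquad D_w=\sum_l w_{\sigma_l}(\partial_{\sigma_l}\Sigma)^\dagger .
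\]
To bound the difference, note that each coefficient $f=V_k$ satisfies
\begin{equation}\label{eq:taylor}
f=f^\dagger+(\partial_\theta f)^\dagger v+\cO(|v|^2)\qquad\text{on all of }\Theta .
\end{equation}
Inside the ball of (A3) this is Taylor's formula. Outside it, $|v|$ is bounded
below and (A1) suffices. Property \eqref{eq:taylor} is preserved by sums, products
and $x$-derivatives, so it also holds for $a,\hV_0g,\Sigma$ and $G$. Since $\Theta$
is a product, the remainder involves only those blocks of $v$ on which $f$ depends.
Now $g$ depends only on $\gamma$, $\Sigma$ does not depend on $\beta$, and $\hV_0g$
depends on $\beta$ only through $Jb$. Hence \eqref{eq:vw} gives
\begin{equation}\label{eq:lin}
\delta=\delta_w+\cO(\varepsilon|w|),\qquad D=D_w+\cO(\varepsilon|w|).
\end{equation}
In particular, $\delta$ and $D$ are $\cO(|w|)$. By (A4) and the identity
$\partial\Lambda=-\Lambda(\partial\Sigma)\Lambda$, both $\Lambda$ and $\Gamma$ are
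$\cO(1)$. Therefore
\begin{equation}\label{eq:inv}
\Lambda-\Lambda^\dagger=-\Lambda D\Lambda^\dagger=\cO(|v|),\qquad
\Gamma-\Gamma^\dagger=\cO(|v|).
\end{equation}
Finally, set $\nu_n(f)=n^{-1}\sum_{i=1}^nf(X_{t_{i-1}})$ and
\[
K=\delta^\top\Lambda\delta-\langle\Lambda,D\rangle+\log\det(\Lambda^\dagger\Sigma),
\qquad
Q_w=\delta_w^\top\Lambda^\dagger\delta_w
+\tfrac12\tr\bigl((\Lambda^\dagger D_w)^2\bigr).
\]
The function $K$ is twice the Kullback--Leibler divergence
$\mathrm{KL}\bigl(\mathscr N(0,\Sigma^\dagger)\,\|\,\mathscr N(\delta,\Sigma)\bigr)$.

\section{Proofs of Theorems \ref{thm:cons} \& \ref{thm:clt}}\label{sec:pf-main}
We assume (A1)--(A6) and \eqref{eq:regime}. The first lemma below supplies all the
uniformity in $\theta$. The second is deterministic.

\begin{lemma}\label{lem:uniform}
Let $f$ range over a family of scalar functions with $f=\cO(1)$.
\begin{itemize}
\item[(i)] $\sup_f|\nu_n(f)-\nu(f)|=\oP(1)$.
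\item[(ii)] If $Y_i$ is $\mathcal F_{t_i}$-measurable, $Y_i=O_L(1)$ and
$\E_{i-1}Y_i=O_L(\kappa_n)$, then
\[
\sup_f\Bigl|\frac1n\sum_{i=1}^nf(X_{t_{i-1}})Y_i\Bigr|=\OP(n^{-1/2}+\kappa_n).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:KL}
(i) $K=Q_w+\cO(\varepsilon|w|^2)$ and $\nu(Q_w)=w^\top Iw$.
(ii) There is $c>0$ such that $\nu(K)\ge c|w|^2$ for all $\theta\in\Theta$ and all
sufficiently small $\Delta$.
\end{lemma}

\subsection{Expansion of the Contrast}\label{sec:expansion}
Put $P=\Lambda-2\Delta\Gamma$ and
$\eta_i=\xi_i\xi_i^\top-\Sigma^\dagger-2\Delta G^\dagger$. The $i$th summand of
\eqref{eq:contrast} equals $d+\log\det\Sigma+\langle P,m_im_i^\top-\Sigma\rangle$, and
\[
m_im_i^\top-\Sigma
=\eta_i-\xi_i\delta^\top-\delta\xi_i^\top+\delta\delta^\top-D+2\Delta G^\dagger .
\]
Subtracting the value at $\theta^\dagger$ gives the exact identity
\begin{equation}\label{eq:identity}
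\frac{\ell_n(\theta)-\ell_n(\theta^\dagger)}{n}
=\nu_n(K)+\nu_n(\mathcal R)
+\frac1n\sum_{i=1}^n\bigl\{\langle P-P^\dagger,\eta_i\rangle
-2\langle P\delta,\xi_i\rangle\bigr\},
\end{equation}
where
\[
\mathcal R=2\Delta\bigl\{\langle\Gamma,D\rangle+\langle P-P^\dagger,G^\dagger\rangle
-\delta^\top\Gamma\delta\bigr\}.
\]
By \eqref{eq:vw}, \eqref{eq:lin} and \eqref{eq:inv},
\begin{equation}\label{eq:P}
P\delta=\Lambda^\dagger\delta_w+\cO(\varepsilon|w|),\qquad
P-P^\dagger=-\Lambda^\dagger D_w\Lambda^\dagger+\cO(\varepsilon|w|).
\end{equation}
We now treat the three terms of \eqref{eq:identity}.

Since $K=\cO(|w|^2)$, Lemma~\ref{lem:uniform}(i) applies to the family $K/|w|^2$,
$w\ne0$. It gives $\nu_n(K)=\nu(K)+\oP(1)|w|^2$.

Up to $\cO(\varepsilon|w|)$, the two inner products in $\mathcal R$ equal
$\langle\Gamma^\dagger,D_w\rangle$ and $-\langle\Gamma^\dagger,D_w\rangle$, so they
cancel. By \eqref{eq:vw},
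\[
\mathcal R=\cO(\Delta\varepsilon|w|+\Delta|w|^2)
=\cO(\Delta^{1/2}|w|^2+\Delta^{3/2}|w|).
\]
By (A2), $\nu_n(\mathcal R)$ obeys the same bound with a factor $\OP(1)$.

For the last term, define the random vector $Z_n$ by requiring, for all $w$,
\[
w^\top Z_n=\frac1n\sum_{i=1}^nz_i(w),\qquad
z_i(w)=\langle\Lambda^\dagger\delta_w,\xi_i\rangle
+\tfrac12\langle\Lambda^\dagger D_w\Lambda^\dagger,\eta_i\rangle .
\]
By Lemma~\ref{lem:moments}, the entries of $\xi_i$ and $\eta_i$ satisfy the
hypotheses of Lemma~\ref{lem:uniform}(ii) with $\kappa_n=\Delta^{3/2}$. Thus
$Z_n=\OP(\rho_n)$. Applying the same lemma to the remainders in \eqref{eq:P},
divided by $\varepsilon|w|$, shows that the last term of \eqref{eq:identity} is
$-2w^\top Z_n+\OP(1)\rho_n\varepsilon|w|$.

Altogether,
\begin{equation}\label{eq:main}
\frac{\ell_n(\theta)-\ell_n(\theta^\dagger)}{n}
=\nu(K)-2w^\top Z_n+\oP(1)\,|w|^2+\OP(1)\,(\varepsilon\rho_n+\Delta^{3/2})\,|w| .
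\end{equation}
The factors $\oP(1)$ and $\OP(1)$ are uniform over $\theta\in\Theta$, so
\eqref{eq:main} may be evaluated at random points.

\subsection{Proof of Theorem \ref{thm:cons}}
Let $\hat w$ be the value of $w$ at $\hat\theta_n$. At this point the left side of
\eqref{eq:main} is at most zero. By Lemma~\ref{lem:KL}(ii),
\[
(c-\oP(1))\,|\hat w|^2\le\OP(\rho_n)\,|\hat w| .
\]
Hence $\hat w=\OP(\rho_n)$, which is the stated rate. By \eqref{eq:vw},
$|\hat\theta_n-\theta^\dagger|=\OP\bigl((n\Delta)^{-1/2}+\Delta\bigr)=\oP(1)$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:pf-clt}
\noindent\textbf{Step 1. The linear term.}
We use the martingale CLT in the following form
\citep[Corollary 3.1 and the remarks after it]{hh}. If $(y_{ni})$ is a martingale
difference array, $\sum_i\E_{i-1}y_{ni}^2$ tends in probability to a constant $s^2$,
and $\sum_i\E y_{ni}^4\to0$, then $\sum_iy_{ni}\to\mathscr N(0,s^2)$ in law.

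Fix a vector $w$, write $z_i=z_i(w)$, and take $y_{ni}=n^{-1/2}(z_i-\E_{i-1}z_i)$.
The fourth moment condition holds because $z_i=O_L(1)$. By Lemma~\ref{lem:moments},
\[
z_i=\langle\Lambda^\dagger\delta_w,\xi_i^0\rangle
+\tfrac12\bigl\langle\Lambda^\dagger D_w\Lambda^\dagger,\
\xi_i^0(\xi_i^0)^\top-\Sigma^\dagger\bigr\rangle+O_L(\Delta^{1/2}).
\]
For $\xi\sim\mathscr N(0,S)$ and symmetric $M$, the form $\xi^\top M\xi$ is
uncorrelated with $\xi$ and has variance $2\tr((MS)^2)$. So the conditional variance
of $z_i$ is $Q_w+O_L(\Delta^{1/2})$. By Lemmas~\ref{lem:uniform}(i)
and~\ref{lem:KL}(i), $\sum_i\E_{i-1}y_{ni}^2\to w^\top Iw$ in probability.
By \eqref{eq:moments},
\begin{equation}\label{eq:centring}
n^{-1/2}\sum_{i=1}^n\E_{i-1}z_i=O_L\bigl(\sqrt{n\Delta^3}\bigr)=\oP(1).
\end{equation}
The Cram\'er--Wold device now gives $\sqrt nZ_n\to\mathscr N(0,I)$ in law.

\medskip
\noindent\textbf{Step 2. The minimiser.}
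Set $u=\sqrt n\,w$ and $u^*=I^{-1}\sqrt nZ_n$. When $|u|\le M$, we have
$\varepsilon\le M(n\Delta)^{-1/2}+\Delta^{1/2}\to0$. Also $\sqrt n\rho_n\to1$ and
$n\Delta^3\to0$. So \eqref{eq:main} and Lemma~\ref{lem:KL}(i) give, for each $M$ and
uniformly over $|u|\le M$,
\[
\ell_n(\theta)-\ell_n(\theta^\dagger)=u^\top Iu-2u^\top Iu^*+\oP(1).
\]
Both $\hat u=\sqrt n\,\hat w$ and $u^*$ are $\OP(1)$, by Theorem~\ref{thm:cons} and
Step~1. The parameter $\theta^*$ corresponding to $u^*$ tends to the interior point
$\theta^\dagger$, so it lies in $\Theta$ with probability tending to one. On that
event,
\[
0\ge\ell_n(\hat\theta_n)-\ell_n(\theta^*)=(\hat u-u^*)^\top I(\hat u-u^*)+\oP(1).
\]
The matrix $I$ is positive definite, since it is invertible and $Q_w\ge0$. Hence
$\hat u=u^*+\oP(1)\to\mathscr N(0,I^{-1})$ in law. This is (b), and it is (a) when
$d_S=0$. \qed

\section{Proof of Technical Results}\label{sec:technical}

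\subsection{Proof of Lemma \ref{lem:moments}}\label{sec:pf-moments}
All functions here are evaluated at $\theta^\dagger$. Let $f=\cO(1)$ and
$0\le s\le\Delta$. It\^o's formula, the Burkholder--Davis--Gundy inequality and
(A2) give the first estimate below. Applying It\^o's formula to $f$ and then to
$\hV_0f$ gives the second:
\begin{equation}\label{eq:ito}
f(X_{t_{i-1}+s})=f+O_L(\Delta^{1/2}),\qquad
\E_{i-1}f(X_{t_{i-1}+s})=f+s\hV_0f+O_L(\Delta^2).
\end{equation}

The process $t\mapsto\mu(t_i-t,X_t;\theta^\dagger)$ runs from
$\mu(\Delta,X_{t_{i-1}};\theta^\dagger)$ at time $t_{i-1}$ to $X_{t_i}$ at time
$t_i$. Apply It\^o's formula to it and normalise. The drift terms telescope, and
with $r_t=(t_i-t)/\Delta$ we obtain exactly $\xi_i=U_i+U_i'$, where
\[
U_i=\Delta^{-1/2}\sum_k\int_{t_{i-1}}^{t_i}(A_k+\Delta F_k)(r_t,X_t)\,dB_{k,t},
\qquad
U_i'=\Delta^{1/2}\int_{t_{i-1}}^{t_i}F_0(r_t,X_t)\,dt .
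\]
Here $U_i=O_L(1)$, $\E_{i-1}U_i=0$ and $U_i'=O_L(\Delta^{3/2})$. This proves the
bound on $\E_{i-1}\xi_i$. The variable
\[
\xi_i^0=\Delta^{-1/2}\sum_k\int_{t_{i-1}}^{t_i}A_k(r_t,X_{t_{i-1}})\,dB_{k,t}
\]
is conditionally $\mathscr N(0,\Sigma^\dagger)$ by \eqref{eq:Sigma}, and
$\xi_i-\xi_i^0=O_L(\Delta^{1/2})$ by \eqref{eq:ito}.

Again by \eqref{eq:ito}, $U_i'$ is within $O_L(\Delta^2)$ of an
$\mathcal F_{t_{i-1}}$-measurable variable. Hence
$\E_{i-1}[U_i(U_i')^\top]=O_L(\Delta^2)$, and the It\^o isometry yields
\[
\E_{i-1}[\xi_i\xi_i^\top]=\sum_k\int_0^1\E_{i-1}
\Bigl[\bigl\{(A_k+\Delta F_k)(A_k+\Delta F_k)^\top\bigr\}
\bigl(r,X_{t_{i-1}+(1-r)\Delta}\bigr)\Bigr]dr+O_L(\Delta^2).
\]
Use the second estimate in \eqref{eq:ito} with $s=(1-r)\Delta$. It holds uniformly
in $r$, since the function in braces is a polynomial in $r$. The terms of order $1$
and $\Delta$ are $\Sigma^\dagger$ and $2\Delta G^\dagger$, by
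\eqref{eq:Sigma}--\eqref{eq:G}. \qed

\subsection{Proof of Lemma \ref{lem:uniform}}
Choose $q$ so large that the derivatives of $(1+|x|^2)^{-q}f$ of order at most $2d$
are bounded in $L^1(\R^d)$, uniformly over the family. Fourier inversion gives
\[
f(x)=\int\varphi_f(\omega)\,e_\omega(x)\,d\omega,\qquad
e_\omega(x)=(1+|x|^2)^qe^{\mathrm i\,\omega^\top x},\qquad
|\varphi_f(\omega)|\le C(1+|\omega|^2)^{-d}.
\]
Let $L_n$ be the linear functional of $f$ appearing in (i) or in (ii). By Fubini's
theorem,
\[
\sup_f|L_nf|\le C\int|L_ne_\omega|\,(1+|\omega|^2)^{-d}\,d\omega .
\]
The weight is integrable, so it suffices to bound $\E|L_ne_\omega|$. Note that
$|e_\omega|$ does not depend on $\omega$.

For (ii), write $Y_i=(Y_i-\E_{i-1}Y_i)+\E_{i-1}Y_i$. Orthogonality of martingale
differences and (A2) give $\E|L_ne_\omega|\le C(n^{-1/2}+\kappa_n)$ for all $\omega$.

For (i), $\E|L_ne_\omega|$ is bounded uniformly in $n$ and $\omega$. By dominated
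convergence it is enough to show that it tends to zero for each $\omega$. Multiply
$e_\omega$ by a smooth, compactly supported, $[0,1]$-valued function equal to one on
$\{|x|\le M\}$, and call the result $e$. The moment bounds give
$\E|L_n(e_\omega-e)|\le C/M$. By \eqref{eq:ito},
\[
\nu_n(e)=\frac1{n\Delta}\int_{t_0}^{t_n}e(X_t)\,dt+O_L(\Delta^{1/2}).
\]
Since $e$ is bounded, this tends to $\nu(e)$ in $L^1$ by (A5). Now let
$M\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:KL}}
For $t\in[0,1]$ let $\Lambda_t=(\Sigma^\dagger+tD)^{-1}$. The eigenvalues of
$\Sigma^\dagger+tD$ lie between the smallest and the largest eigenvalue of $\Sigma$
and $\Sigma^\dagger$. As in \eqref{eq:inv}, it follows that $\Lambda_t=\cO(1)$ and
$\Lambda_t-\Lambda^\dagger=\cO(|v|)$, uniformly in $t$. The derivative of
$\tr(\Lambda_t\Sigma^\dagger)-\log\det\Lambda_t$ in $t$ is $t\tr((\Lambda_tD)^2)$.
Therefore
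\begin{equation}\label{eq:K}
K=\delta^\top\Lambda\delta+\int_0^1t\,\tr\bigl((\Lambda_tD)^2\bigr)\,dt .
\end{equation}

\noindent\textbf{Proof of (i).}
Inserting \eqref{eq:lin} in \eqref{eq:K} gives $K=Q_w+\cO(\varepsilon|w|^2)$. The
Schur complement of $a$ in \eqref{eq:Sigma} is
$\frac1{12}JaJ^\top=\frac14\Sigma_{SS}$, so for $y\in\R^d$
\begin{equation}\label{eq:schur}
y^\top\Lambda y=y_R^\top a^{-1}y_R
+4\bigl(y_S-\tfrac12Jy_R\bigr)^\top(\Sigma_{SS})^{-1}\bigl(y_S-\tfrac12Jy_R\bigr).
\end{equation}
Take $\theta=\theta^\dagger$ and $y=\delta_w$. Then
$y_S-\frac12Jy_R=(\partial_\gamma g)^\dagger w_\gamma$, and $\nu(Q_w)=w^\top Iw$
follows.

\medskip
\noindent\textbf{Proof of (ii).}
We have $\tr((\Lambda_tD)^2)=|\Lambda_t^{1/2}D\Lambda_t^{1/2}|^2$ and
$\Sigma=\cO(1)$. So \eqref{eq:K} gives $K\ge h\,(|\delta|^2+|D|^2)$ for a weight
$h(x)=c_0(1+|x|)^{-q}$, with $c_0>0$ and $q\ge0$ independent of $\theta$ and
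$\Delta$. Writing $\|f\|^2=\nu(h|f|^2)$, we obtain
$\nu(K)\ge\|\delta\|^2+\|D\|^2$. We claim that, on $\Theta$,
\begin{equation}\label{eq:ident}
|v_\beta|\le C\|b-b^\dagger\|,\qquad |v_\gamma|\le C\|g-g^\dagger\|,\qquad
|v_\sigma|\le C\|a-a^\dagger\| .
\end{equation}

Consider $a$. The seminorm
$v_\sigma\mapsto\|\sum_lv_{\sigma_l}(\partial_{\sigma_l}a)^\dagger\|$ is a norm:
since $\Sigma$ is linear in $a$, any vector on which it vanishes lies in the kernel
of $I^\sigma$. By \eqref{eq:taylor}, this norm differs from $\|a-a^\dagger\|$ by
$O(|v_\sigma|^2)$. This proves the claim on an open ball around $\sigma^\dagger$.
On the compact remainder of $\Theta_\sigma$, the function $\|a-a^\dagger\|$ is
continuous by (A1) and positive by (A6), hence bounded below. The same argument
applies to $b$ and $g$, with $I^\beta$ and $I^\gamma$.

Finally, $D_{RR}=a-a^\dagger$ and $\hV_0g-(\hV_0g)^\dagger=\cO(|v|)$. So
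\eqref{eq:delta}, \eqref{eq:ident} and \eqref{eq:vw} give
\[
|w_\beta|\le C\|\delta\|,\qquad |w_\sigma|\le C\|D\|,\qquad
|w_\gamma|\le C\bigl(\|\delta\|+\Delta^{1/2}|v|\bigr)
\le C\bigl(\|\delta\|+|w_\beta|+\Delta^{1/2}|w|\bigr).
\]
Thus $|w|\le C(\|\delta\|+\|D\|)+C\Delta^{1/2}|w|$. For small $\Delta$ the last term
is absorbed into the left side. \qed

\section{Proof of Proposition \ref{prop:other}}\label{sec:pf-other}
Use $\widetilde G$ in place of $G$ in $\Gamma$, $\eta_i$ and $\mathcal R$. In
Sections~\ref{sec:notation} and~\ref{sec:pf-main}, the specific form of $G$ entered
only through the conditional mean of $\eta_i$. This now reads
\[
\E_{i-1}\eta_i=2\Delta(G^\dagger-\widetilde G^\dagger)+O_L(\Delta^2),
\]
which proves (ii).

In general, we apply Lemma~\ref{lem:uniform}(ii) with $\kappa_n=\Delta$. Then
\eqref{eq:main} and the bounds $Z_n=\OP(\rho_n)$, $\hat w=\OP(\rho_n)$ hold with
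$\rho_n=n^{-1/2}+\Delta$. Hence
$|\hat\theta_n-\theta^\dagger|=\OP((n\Delta)^{-1/2}+\Delta^{1/2})$, which proves (i).

Under the hypothesis of (iii), $\sqrt n\rho_n$ is bounded and $n\Delta^3\to0$. The
left side of \eqref{eq:centring} becomes
\[
\sqrt n\,\Delta\;\nu_n\bigl(\langle\Lambda^\dagger D_w\Lambda^\dagger,\,
G^\dagger-\widetilde G^\dagger\rangle\bigr)+\oP(1)=\lambda\,w^\top\zeta+\oP(1).
\]
So $\sqrt nZ_n\to\mathscr N(\lambda\zeta,I)$ in law, and Step~2 of
Section~\ref{sec:pf-clt} again gives $\hat u=I^{-1}\sqrt nZ_n+\oP(1)$. \qed

\section{Counterexamples}\label{sec:examples}
In all three examples $x_0=0$, $t_0=0$ and $\Delta=n^{-1/2}$.

\subsection{The Printed Coefficient}\label{sec:ex1}
Take $d_R=d_S=1$, $\Theta=[\frac12,\frac32]^3$, $\theta^\dagger=(1,1,1)$ and
\[
dX_{R,t}=-\beta\arctan X_{R,t}\,dt+\sigma\,dB_t,\qquad
dX_{S,t}=(\arctan X_{R,t}-2\gamma\arctan X_{S,t})\,dt .
\]
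The coefficients and all their derivatives are bounded. With
$W=\hV_1g=\sigma/(1+x_R^2)$ we have $\det\Sigma=\sigma^2W^2/12$, so (A4) holds. At
$\theta^\dagger$, $\hV_0\cosh x_R\le C-\cosh x_R$ and $X_S$ cannot leave $[-1,1]$.
This gives (A2).

The scalar diffusion $X_R$ is positive recurrent. Let $X_R'$ be a stationary version
of it, indexed by $t\in\R$. Since $\partial_{x_S}g\le-1$ for $|x_S|\le1$, the second
equation driven by $X_R'$ has a unique $[-1,1]$-valued solution $X_S'$ on $\R$. This
solution is a time-invariant function of the past of $X_R'$, so $X'$ is stationary
and ergodic. Run $X_R$ independently until it meets $X_R'$, and let the two coincide
afterwards. Then $X_t-X_t'\to0$, so (A5) holds with $\nu$ the law of $X_0'$. Neither
coordinate of $X'$ vanishes identically, which gives (A6). Thus (A1)--(A6) hold, as
do (H1)--(H9) of IBG.

Let $\widetilde G$ be the printed matrix. The only non-zero entry of
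$G-\widetilde G$ is the $SS$ entry, $-\frac1{12}W\hV_0W$. At $\theta^\dagger$ we have
$\partial_\sigma\Sigma=2\Sigma$, so $I^\sigma=4$. By \eqref{eq:schur},
$\Lambda_{SS}=12/W^2$. Therefore $\zeta_\sigma=-2\nu(\hV_0W/W)$. Now
\[
\hV_0W/W=\hV_0\log W+\tfrac12(\hV_1\log W)^2,
\]
and $\nu(\hV_0\log W)=0$ by stationarity. Proposition~\ref{prop:other}(iii) gives
\[
\sqrt n\,(\hat\sigma_n-1)\longrightarrow
\mathscr N\Bigl(-\int\frac{x_R^2}{(1+x_R^2)^2}\,\nu(dx),\ \frac14\Bigr)
\quad\text{in law},
\]
and the mean is strictly negative.

\subsection{Identifiability}
In the previous model, enlarge $\Theta_\sigma$ to
$[-\frac32,-\frac12]\cup[\frac12,\frac32]$. The coefficient $V_{R,1}=\sigma$ still
determines $\sigma$, so (H9) holds as printed. But the contrast is even in $\sigma$,
so it always has a minimiser with $\hat\sigma_n\le-\frac12$.

\subsection{Growth of the Inverse Covariance}
Take $d=d_R=1$, $\Theta=[\frac12,\frac32]\times[\frac12,3]$, $\theta^\dagger=(1,1)$ and
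\[
b=-\beta\arctan x,\qquad
V_{R,1}=(1-\chi(\sigma))\,\sigma+\chi(\sigma)\,e^{-\psi(x)/2},\qquad \psi(x)=e^{x^4}.
\]
Here $\chi$ is smooth and $[0,1]$-valued, with $\chi=0$ on $[\frac12,2]$ and
$\chi(3)=1$. The true process is $X_R$ from Section~\ref{sec:ex1}. Conditions
(H1)--(H9) hold, and so do (A1)--(A6) except for the bound in (A4). In particular,
$I$ is finite and invertible.

With $\kappa=2\Delta G/a=\Delta(\frac12ba'/a+\frac14a''+b')$, the $i$th summand of
\eqref{eq:contrast} is
\[
m_i^2\,a^{-1}(1-\kappa)+\log a+\kappa .
\]
For $\sigma\le2$ we have $-\frac32\le\kappa\le0$, so $\ell_n\ge-3n$ there. At
$\theta=(1,3)$ we have $a=e^{-\psi}$ and
\[
\kappa=\Delta\{\tfrac12\psi'(x)\arctan x+O(1)\}\ge\Delta(\psi-C).
\]
Thus $\kappa<1$ forces $\psi\le C+\sqrt n$. On the event $\max_i|X_{t_i}|\le n$,
whose probability tends to one, every summand at $(1,3)$ is therefore at most
$\exp(2n^4)$ for large $n$.

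Let $n$ be a perfect square, so that the integer times up to $\sqrt n$ are observed.
The drift is bounded by $\pi/2$. Hence, given $\mathcal F_t$, the event
$|X_{t+1}|\ge\frac12\sqrt{\log n}$ has probability at least
$\mathbb P(B_1\ge\frac12\sqrt{\log n}+\frac\pi2)=n^{-1/8+o(1)}$. So, with probability
tending to one, there is a first index $i\le n$ with
$|X_{t_{i-1}}|\ge\frac12\sqrt{\log n}$. At that index $m_i$ is within
$\pi\sqrt\Delta$ of a standard normal variable. Thus, for large $n$, $|m_i|\ge1$
with probability at least $0.3$. For large $n$ we also have $\psi\ge n^5$ and
$\kappa\ge4$ at that index. When $|m_i|\ge1$, the summand is then at most
$-e^\psi\le-\exp(n^5)$.

Consequently, for all large square $n$, with probability at least $\frac14$,
\[
\ell_n(1,3)\le n\exp(2n^4)-\exp(n^5)<-3n .
\]
On this event $\hat\sigma_n>2$, so the estimator is not consistent.

\end{document}
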